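# Sequence-based Anytime Control of Disturbance-Free Plants with Polynomial Open-Loop Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anytime control of disturbance-free nonlinear plants when the number $N$ of inputs that can be computed in one sampling period is random, bounded and sometimes zero. Existing stability conditions require a Lyapunov function $V$ that contracts under the control law and grows at most linearly in open loop. We allow it to grow like $V^d$ for large states. For independent and identically distributed availability and $d>1$, an algorithm that extends its stored input sequence gives stochastic stability whenever $\mathbf E\{d^{1-N}\}<1$, under a logarithmic moment condition on the initial state. This condition is exact in the worst case over such plants, among all algorithms that spend one computation per applied input and otherwise apply zero. When it holds, a buffer of $\log_{1/q}\ln V+O(1)$ inputs at large states is sufficient and, in the same worst-case sense, necessary. Here $q$ is the smallest positive root of $\mathbf E\{z^N\}=z$. In particular, no fixed buffer suffices. The results extend to finite Markov processor models that admit arbitrarily long idle periods.

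## I. Introduction

A controller that shares its processor with other tasks cannot count on computing an input in every sampling period. Quevedo and Gupta [1] proposed to use periods of high availability to compute inputs for later use. Their Algorithms A$_1$ and A$_2$ restart the computation from the current state whenever the processor is available, and keep the result in a buffer of fixed length. Their analysis concerns the disturbance-free plant $x(k+1)=f(x(k),u(k))$, with a policy $\kappa$ and a Lyapunov function $V$ satisfying

$$V(f(x,\kappa(x)))\le\rho V(x),\qquad V(f(x,0))\le\alpha V(x),\tag{1}$$

where $\rho<1$. For independent and identically distributed (i.i.d.) availability, let $p_0$ be the probability that no input can be computed in a period. The main result [1, Thms. 2 and 3] gives stochastic stability if $p_0\alpha<1$ and $p_0\alpha+(1-p_0)\sigma<1$, for an explicit constant $\sigma\ge0$.

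Later work refined and extended this result. Quevedo, Ma and Gupta [2] studied Markovian availability through the return times to an empty buffer. Event-triggered schemes were treated in [3], and schemes with several control laws by Dang, Ling and Quevedo [4]. Liu et al. [5] considered two buffers and Markov fading channels.

All of these works keep the linear open-loop bound in (1). That bound is restrictive, as [1] points out. It fails for the cubic plant simulated in [1, Sec. VIII], with the Lyapunov function used there.

In the present work we replace the linear bound by one of arbitrary degree $d\ge1$, such as $V(f(x,0))\le\alpha\max\{V(x),V(x)^d\}$. We analyze an algorithm, called A$_3$, that continues its stored sequence instead of recomputing it and lets the buffer length depend on the state. As in the theorems of [1], the plant is free of disturbances. Let $p_l$ be the probability that $l$ inputs can be computed in a period, with $0<p_0<1$, and let $q$ be the smallest positive root of $\sum_lp_lz^l=z$. For $d>1$ we obtain the following results.

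1. Under a logarithmic moment condition on $V(x(0))$, Algorithm A$_3$ gives stochastic stability if
$$\sum_lp_l\,d^{1-l}<1,\qquad\text{equivalently,}\qquad dq<1.\tag{2}$$
Neither $\alpha$ nor $\rho$ enters (2). The algorithm needs to store only $\log_{1/q}\ln V(x)+O(1)$ inputs at a large state $x$ (Theorem 1).
2. Consider a plant that attains degree $d$ and whose computed inputs reduce $V$ by at most a fixed factor per step. If (2) fails, then no algorithm that spends one computation per applied input, and otherwise applies zero, stabilizes it from large initial states (Theorem 2).
3. For the same plants and algorithms, the buffer length above is optimal up to an additive constant (Theorem 3). Every fixed buffer fails, so a change from A$_1$ and A$_2$ is unavoidable (Corollary 2).

When (1) does hold, the conditions of [1] and [2] remain sufficient for A$_3$, provided its buffer is at least as long as theirs (Remark 1).

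Several ingredients come from earlier work. Keeping new inputs consistent with those already buffered is a known device in networked predictive control [6], [7], and the actuator in [5] places received commands behind stored ones. The root $q$, its exponential martingale and the associated change of measure are classical in ruin and queueing theory [8]. Our drift arguments are of Foster–Lyapunov type [9]. A different obstruction due to finite memory, for encoders under data-rate limits, appears in [10]. To our knowledge, the threshold (2) and the matching bounds on the buffer length for $d>1$ are new.

Section II states the problem and Section III describes the algorithm. Section IV collects the assumptions and preliminary facts. Section V proves stability, and Section VI proves the converse results. Markovian processors are treated in Section VII. Section VIII returns to the cubic plant, and Section IX concludes.

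*Notation.* We use $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $y^+=\max\{y,0\}$. The Euclidean norm is $|\cdot|$. The class $\mathscr K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Probability and expectation are written $\mathbf{Pr}$ and $\mathbf E$. All maps are assumed to be Borel measurable.

## II. Problem Formulation

The plant is

$$x(k+1)=f(x(k),u(k)),\qquad k\in\mathbb N_0,\tag{3}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $f(0,0)=0$. We retain the stabilizability assumption of [1].

**Assumption 1.** There are $V:\mathbb R^n\to[0,\infty)$, $\kappa:\mathbb R^n\to\mathbb R^p$, $\varphi_1,\varphi_2\in\mathscr K_\infty$ and $\rho\in(0,1)$ with

$$\varphi_1(|x|)\le V(x)\le\varphi_2(|x|),\qquad V(f(x,\kappa(x)))\le\rho V(x),\qquad\forall x\in\mathbb R^n.\tag{4}$$

We call (3) with $u(k)=\kappa(x(k))$ the *ideal loop*. It is convenient to measure a state by its *level*

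$$\ell(x)\triangleq\frac{\ln V(x)}{\ln(1/\rho)}\in[-\infty,\infty),\qquad y(k)\triangleq\ell(x(k)).\tag{5}$$

Each step of the ideal loop lowers the level by at least one.

An *iteration* consists of one evaluation each of $V$, $\kappa$ and $f$, and produces one input. It corresponds to one pass through the while-loop of [1]. In period $k$ the processor allows $N(k)\in\{0,\dots,\Lambda\}$ iterations, and this number is not known in advance. As in [1], reading, writing and shifting data take no processor time. Here $\Lambda$ bounds only the work per period, and the buffer may be longer.

Let $\mathcal F(k)$ be a filtration describing the history at the start of period $k$. Thus $x(0)$ is $\mathcal F(0)$-measurable and $N(k)$ is $\mathcal F(k+1)$-measurable. Our converse results apply to the following class of algorithms.

**Definition 1 (Buffered algorithm).** Let sets $\mathcal U(x)\subseteq\mathbb R^p$ be given. A *buffered algorithm with inputs in* $\mathcal U$ is any rule that generates $u(k)$, $\delta(k)\in\{0,1\}$ and $\lambda(k)\in\mathbb N_0$ such that $x(k)$ and $\lambda(k)$ are $\mathcal F(k)$-measurable, $\lambda(0)=0$, and

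$$\lambda(k+1)\le\lambda(k)+N(k)-\delta(k).\tag{6}$$

If $\delta(k)=1$, then $u(k)\in\mathcal U(x(k))$ and step $k$ is *served*. If $\delta(k)=0$, then $u(k)=0$ and step $k$ is an *outage*.

The variable $\lambda(k)$ counts the computed inputs carried into period $k$. A buffered algorithm may randomize, discard inputs or withhold them. With inputs generated by $\kappa$, the baseline algorithm and Algorithms A$_1$ and A$_2$ of [1] belong to this class, with $\mathcal U(x)=\{\kappa(x)\}$ and $\lambda(k)\le\Lambda-1$.

## III. Anytime Control Through Extension of Control Sequences

### A. Algorithm Description

Algorithm A$_3$ stores a list of inputs and one predicted state $\chi$. Its design parameter is a nondecreasing *length function* $L:[-\infty,\infty)\to\mathbb N\cup\{\infty\}$.

> **Algorithm A$_3$**
>
> *Step 1.* Start with an empty buffer and $k=0$.
>
> *Step 2.* At the start of period $k$, if the buffer is empty, set $\chi\leftarrow x(k)$.
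>
> *Step 3.* While an iteration is available, evaluate $V(\chi)$. If the buffer holds at least $L(\ell(\chi))$ inputs, go to Step 4. Otherwise, append $\kappa(\chi)$ to the buffer and set $\chi\leftarrow f(\chi,\kappa(\chi))$.
>
> *Step 4.* If the buffer is empty, apply $u(k)=0$. Otherwise, apply its first entry and remove that entry.
>
> *Step 5.* Increase $k$ by one and return to Step 2.

Step 3 never changes an existing entry, so the first entry can be sent to the actuator as soon as it exists.

### B. Basic Properties

Let $\chi(k)$ be the value of $\chi$ after Step 2 in period $k$, and put $\eta(k)\triangleq\ell(\chi(k))$.

**Lemma 1.** *Under Assumption 1, A$_3$ is a buffered algorithm with $\mathcal U(x)=\{\kappa(x)\}$, and the following hold.*

*(a) We have $\eta(k)\le y(k)$, with equality if $\lambda(k)=0$. Step $k$ is an outage if and only if $\lambda(k)=N(k)=0$.*

*(b) At a served step, $y(k+1)\le y(k)-1$ and $\eta(k+1)\le\eta(k)$. Moreover, either $\lambda(k+1)=\lambda(k)+N(k)-1$ or $\lambda(k+1)\ge L(\eta(k+1))-1$.*

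*(c) During period $k$ the buffer never holds more than $L(y(k))$ inputs.*

*Proof.* By induction over Steps 2–4, the stored inputs are the first inputs of the ideal loop started at the current state, and $\chi$ is the state reached after applying them. Levels do not increase along the ideal loop. Together with $L\ge1$, this gives (a) and the first part of (b).

Step 3 either appends $N(k)$ inputs or stops at the length test. In the second case, the state tested is $\chi(k+1)$. This gives the rest of (b).

For (c), let $\xi$ be the state for which the last stored input was computed. Just after that input was appended, the length was at most $L(\ell(\xi))$, and it has not increased since. Because $\xi$ lies on the ideal trajectory from $x(k)$, we have $L(\ell(\xi))\le L(y(k))$. ∎

**Example 1.** Let $N(0),\dots,N(5)$ equal $2,2,2,0,0,0$. Algorithms A$_1$ and A$_2$ carry only one input into period 3, so they have outages at $k=4$ and $k=5$. With $L\ge4$, Algorithm A$_3$ gives $\lambda(1),\dots,\lambda(6)=1,2,3,2,1,0$ and serves all six steps.

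**Remark 1.** Suppose that $L\ge\Lambda$. After the computations of period $k$, Algorithms A$_1$ and A$_2$ hold at most $\max\{\lambda(k),N(k)\}$ inputs, whereas A$_3$ holds at least $\max\{\lambda(k),N(k)\}$, each with its own $\lambda(k)$. By induction, every outage of A$_3$ is an outage of both A$_1$ and A$_2$.

Under (1) with $\alpha\ge\rho$, the state of A$_3$ therefore satisfies $V(x(k))\le\alpha^j\rho^{k-j}V(x(0))$, where $j$ counts the outages of A$_1$, or of A$_2$, before time $k$. The disturbance-free conditions in [1] and [2] are derived from this bound, so they also hold for A$_3$.

## IV. Stochastic Stability of Anytime Control Algorithms

We use the stability notion of [1].

**Definition 2 (Stochastic stability).** The closed loop is *stochastically stable* if some $\varphi\in\mathscr K_\infty$ satisfies

$$\sum_{k=0}^\infty\mathbf E\{\varphi(|x(k)|)\}<\infty.$$

By (4) and Markov's inequality, stochastic stability implies

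$$\sum_{k=0}^\infty\mathbf{Pr}\{y(k)\ge y_1\}<\infty,\qquad\forall y_1\in\mathbb R.\tag{7}$$

### A. Assumptions

We begin with i.i.d. availability. Section VII removes this restriction.

**Assumption 2.** For all $k\in\mathbb N_0$ and $l\in\{0,\dots,\Lambda\}$, we have $\mathbf{Pr}\{N(k)=l\mid\mathcal F(k)\}=p_l$, where $0<p_0<1$. We write $\bar N\triangleq\sum_llp_l$.

For $d\ge1$, a *growth profile of degree $d$* is a nondecreasing function $h:\mathbb R\to[1,\infty)$ that is constant on $(-\infty,0]$ and satisfies

$$|h(y)-h(y')|\le(d-1)|y-y'|.$$

We set $h(-\infty)=h(0)$. The next assumption replaces the open-loop bound in (1).

**Assumption 3.** There is a growth profile $h$ of degree $d$ such that

$$\ell(f(x,0))\le\ell(x)+h(\ell(x)),\qquad\forall x\in\mathbb R^n.\tag{8}$$

Thus $\lceil h(y)\rceil$ served steps undo one outage at level $y$. Constant profiles, for which $d=1$, give the bound in (1) with no restriction on $\alpha$. The bound $V(f(x,0))\le\alpha\max\{V(x),V(x)^d\}$ gives (8) with

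$$h(y)=h_0+(d-1)y^+,\qquad h_0=\max\{1,\ln\alpha/\ln(1/\rho)\}.\tag{9}$$

**Example 2.** Suppose that the trajectories $x_\kappa(k;x)$ of the ideal loop satisfy $|x_\kappa(k;x)|\le c\rho^k|x|$, and that $|f(x,0)|\le c(|x|+|x|^d)$. Define

$$V(x)=\sup_{k\ge0}\rho^{-k}|x_\kappa(k;x)|.$$

Then $|x|\le V(x)\le c|x|$, Assumption 1 holds, and $V(f(x,0))\le2c^2\max\{V(x),V(x)^d\}$. Hence Assumptions 1 and 3 cover every polynomial plant of degree $d$ with a globally exponentially stabilizing policy.

**Example 3.** Given $\rho$ and a profile $h$, take $n=p=1$, $V(x)=|x|$ and $a(x)=\rho^{-h(\ell(x))}|x|$. Put

$$f(x,u)=\rho|x|+\big|a(x)-\rho|x|+u\big|,\qquad\kappa(x)=\rho|x|-a(x).\tag{10}$$

These maps are continuous and satisfy Assumptions 1 and 3, with equality in (8). In addition, $\ell(f(x,u))\ge\ell(x)-1$ for every $u\in\mathbb R$.

### B. The Computation Deficit

Let $O(k)$ be the number of outages among steps $0,\dots,k-1$, and define the *deficit*

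$$D(k)\triangleq\sum_{j=0}^{k-1}(1-N(j)).$$

Summing (6) gives $0\le\lambda(k)\le O(k)-D(k)$. Since $O$ is nondecreasing, every buffered algorithm satisfies

$$O(k)\ge\max_{0\le j\le k}D(j).\tag{11}$$

The fluctuations of $D$ are governed by

$$\mu(z)\triangleq\sum_{l=0}^\Lambda p_lz^{l-1},\qquad q\triangleq\inf\{z\in(0,1]:\mu(z)\le1\}.\tag{12}$$

We state the required facts in a form that will also hold for Markovian processors.

**Lemma 2.** *Suppose that Assumption 2 holds.*

*(a) We have $q>0$ and $\mu(q)=\mu(1)=1$. Further, $\mu>1$ on $(0,q)$ and $\mu<1$ on $(q,1)$. Finally, $q<1$ if and only if $\bar N>1$.*

*(b) For each $z\in(0,1]$ there are a constant $\bar r_z$ and an adapted process $r_z(k)\in[1,\bar r_z]$ such that*

$$\mathbf E\{z^{N(k)-1}r_z(k+1)\mid\mathcal F(k)\}=\mu(z)r_z(k).\tag{13}$$

*Proof.* Since $p_0>0$, the function $\mu$ is strictly convex and tends to infinity as $z\downarrow0$. Also, $\mu(1)=1$ and $\mu'(1)=\bar N-1$. This proves (a). For (b), take $r_z\equiv1$. ∎

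For $d>1$, part (a) shows that $dq<1$ is equivalent to $\mu(1/d)<1$, as claimed in (2). By part (b),

$$X_z(k)\triangleq z^{-D(k)}\mu(z)^{-k}\,\frac{r_z(k)}{r_z(0)}\tag{14}$$

is a positive martingale with $X_z(0)=1$. In particular,

$$\mathbf E\{z^{-D(k)}\}\le\bar r_z\,\mu(z)^k.\tag{15}$$

We abbreviate $r(k)=r_q(k)$ and $\bar r=\bar r_q$.

## V. Stability with Algorithm A$_3$

With superlinear growth, $\mathbf E\{V(x(k))\}$ can be unbounded in $k$ even when the state converges almost surely. We therefore build a stochastic Lyapunov function from the level. One of its terms measures the cost of descending without outages. The other measures the cost of the next outage, weighted by $q^{\lambda(k)}$.

### A. Auxiliary Functions

For $s>0$ and $R>0$, define

$$\psi(y)\triangleq\begin{cases}e^{y/R},&y\le0,\\(1+y/R)^s,&y>0,\end{cases}\qquad\Phi(y)\triangleq\int_{-\infty}^y\psi(t)\,dt,\qquad H(y)\triangleq h(y)\psi(y).\tag{16}$$

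All three functions are nondecreasing and vanish at $-\infty$.

**Lemma 3.** *Let $h$ be a growth profile of degree $d$, and let $s>0$ and $\theta>d^s$. If $R$ is large enough, then for all $y\in[-\infty,\infty)$,*

$$\Phi(y-1)\le\Phi(y)-\tfrac12\psi(y),\tag{17}$$

$$\Phi(y+h(y))\le\Phi(y)+\theta H(y),\qquad H(y+h(y))\le d\theta H(y).\tag{18}$$

*Proof.* The case $y=-\infty$ is trivial. On $\mathbb R$, the function $\ln\psi$ is Lipschitz with constant $\varepsilon=\max\{1,s\}/R$. If $\varepsilon\le\ln2$, then $\psi\ge\psi(y)/2$ on $[y-1,y]$, which gives (17).

For $y\le0$, we have $\psi(y+h(y))\le e^{\varepsilon h(0)}\psi(y)$. For $y>0$, the bound $h(y)\le h(0)+(d-1)y$ gives

$$1+\frac{y+h(y)}R\le\Big(d+\frac{h(0)}R\Big)\Big(1+\frac yR\Big).$$

Since $\theta>d^s\ge1$, it follows that $\psi(y+h(y))\le\theta\psi(y)$ for all $y$ once $R$ is large. The first inequality in (18) now follows from the monotonicity of $\psi$. The second follows from $h(y+h(y))\le h(y)+(d-1)h(y)=dh(y)$. ∎

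### B. Main Results

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $dq<1$. Choose $s>0$ with $d^{1+s}q<1$. There is a constant $C_+$, depending only on $d$, $s$ and the processor model, with the following property. If Algorithm A$_3$ is used with*

$$L(y)\ge\log_{1/q}h(y)+C_+,\qquad\forall y,\tag{19}$$

*then there are finite constants $R$ and $C$, independent of $x(0)$, such that*

$$\sum_{k=0}^\infty\mathbf E\{\psi(y(k))\}\le C\,\mathbf E\{(1+y(0)^+)^{1+s}\}.\tag{20}$$

*If the right-hand side is finite, then the closed loop is stochastically stable and $x(k)\to0$ almost surely.*

*Proof.* Fix $\theta$ with $d^s<\theta<1/(dq)$, and take $R$ from Lemma 3. Put

$$K\triangleq\frac{\theta+1}{q^{-1}-d\theta},$$

and choose $C_+$ so that $K\bar rq^{C_+-1}\le1/4$. Neither $K$ nor $C_+$ depends on $h$ or $R$. Define the nonnegative variables

$$W(k)\triangleq\Phi(y(k))+KH(\eta(k))\,q^{\lambda(k)}r(k),$$

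$$Z(k)\triangleq KH(\eta(k))\,q^{\lambda(k)+N(k)-1}r(k+1).$$

We claim that, on every sample path,

$$W(k+1)\le\Phi(y(k))+Z(k)-\tfrac14\psi(y(k)).\tag{21}$$

Write $y=y(k)$. By Lemma 1 there are three cases.

*Case 1: step $k$ is served and $\lambda(k+1)=\lambda(k)+N(k)-1$.* By (17), $\Phi(y(k+1))\le\Phi(y)-\psi(y)/2$. Since $\eta(k+1)\le\eta(k)$, the second term of $W(k+1)$ is at most $Z(k)$. Thus (21) holds.

*Case 2: step $k$ is served and $\lambda(k+1)\ge L(\eta')-1$, where $\eta'=\eta(k+1)$.* The same bound on $\Phi(y(k+1))$ holds. By (19) and $\eta'\le y$, the second term of $W(k+1)$ is at most

$$K\bar r\,h(\eta')\,q^{L(\eta')-1}\psi(\eta')\le K\bar rq^{C_+-1}\psi(y)\le\tfrac14\psi(y).$$

Since $Z(k)\ge0$, (21) follows.

*Case 3: step $k$ is an outage.* Now $\lambda(k)=N(k)=\lambda(k+1)=0$ and $\eta(k)=y$. By (8), $\eta(k+1)=y(k+1)\le y+h(y)$. Also, $Z(k)=Kq^{-1}H(y)r(k+1)$. Hence (18) gives

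$$\begin{aligned}W(k+1)&\le\Phi(y)+\theta H(y)+Kd\theta H(y)r(k+1)\\&=\Phi(y)+Z(k)+\theta H(y)-(\theta+1)H(y)r(k+1)\\&\le\Phi(y)+Z(k)-H(y).\end{aligned}$$

Since $H\ge\psi$, this proves (21).

By (13) and $\mu(q)=1$, we have $\Phi(y(k))+\mathbf E\{Z(k)\mid\mathcal F(k)\}=W(k)$. Therefore

$$\mathbf E\{W(k+1)\mid\mathcal F(k)\}+\tfrac14\psi(y(k))\le W(k).$$

Taking expectations and summing yields $\sum_k\mathbf E\{\psi(y(k))\}\le4\mathbf E\{W(0)\}$. The estimates

$$\Phi(y)\le R+y^+\psi(y^+),\qquad H(y)\le\big(h(0)+(d-1)y^+\big)\psi(y^+)$$

then give (20).

Finally, $\varphi(t)\triangleq\psi\big(\ln\varphi_1(t)/\ln(1/\rho)\big)$ belongs to $\mathscr K_\infty$ and satisfies $\varphi(|x|)\le\psi(\ell(x))$. If the bound in (20) is finite, then the loop is stochastically stable. In that case $\sum_k\varphi(|x(k)|)$ is almost surely finite, so $x(k)\to0$ almost surely. ∎

The moment in (20) is finite whenever $\mathbf E\{\varphi_2(|x(0)|)\}<\infty$, which is the hypothesis on the initial state in [1]. For the profile (9) with $d>1$, take $L(y)=\lceil\log_{1/q}h(y)+C_+\rceil$. Lemma 1(c) then bounds the number of inputs stored at state $x$ by

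$$\log_{1/q}\ln\big(e+V(x)\big)+O(1).$$

With an unlimited buffer we also obtain a rate of convergence. For $d>1$ and $q<1$, put

$$\gamma\triangleq\frac{\ln(1/q)}{\ln d},$$

so that $dq<1$ means $\gamma>1$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $\bar N>1$, and that A$_3$ is used with $L\equiv\infty$. Then $x(k)\to0$ almost surely. If, in addition, Assumption 3 holds with $d>1$ and $x(0)$ is deterministic, then there is $C<\infty$ such that*

$$\mathbf{Pr}\{y(k)>-k/4\}\le Ck^{-\gamma},\qquad\forall k\in\mathbb N.$$

*Proof.* With $L\equiv\infty$, equality holds in (6), so $\lambda(k)=O(k)-D(k)$. An outage at step $j$ thus implies $D(j+1)=O(j+1)\ge1$. Hence the total number $O_\infty$ of outages is at most $\sup_kD(k)$. The maximal inequality for the martingale $X_q$ gives

$$\mathbf{Pr}\{O_\infty\ge t\}\le\bar rq^t,\qquad t\in\mathbb R.$$

Almost surely, the plant therefore follows the ideal loop from some time on. This proves the first claim.

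Fix $z\in(q,1)$. By (15), an outage at step $j$ has probability at most $\bar r_z\mu(z)^{j+1}$. The probability of any outage at a step $j\ge k/2$ is thus exponentially small in $k$.

Let $y_h=h(0)/(d-1)$ and $Y_0=y(0)^++y_h$. An outage multiplies $y^++y_h$ by at most $d$, and a served step does not increase it. If no outage occurs at a step $j\ge k/2$, then

$$y(k)\le d^{O_\infty}Y_0-\lfloor k/2\rfloor.$$

For $k\ge4$, the inequality $y(k)>-k/4$ then requires $d^{O_\infty}\ge k/(8Y_0)$. This event has probability at most $\bar r(8Y_0/k)^\gamma$. ∎

## VI. Limits for All Buffered Algorithms

A converse requires some limit on what one computed input can achieve, since an input that sends the state to the origin would erase all earlier outages.

**Assumption 4.** There are $y_1\in\mathbb R$ and $c>0$ such that

$$\ell(f(x,u))\ge\ell(x)-c\qquad\text{whenever }\ell(x)\ge y_1\text{ and }u\in\mathcal U(x).$$

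This assumption remains true if $y_1$ or $c$ is increased. The plant (10) satisfies it with $\mathcal U(x)=\mathbb R$, that is, for arbitrary computed inputs.

### A. Necessary Processor Availability

We first estimate the probability that the deficit builds up quickly. Let $T_i\triangleq\inf\{k:D(k)=i\}$.

**Lemma 4.** *Suppose that Assumption 2 holds. Let $z=q$ if $q<1$, and let $z\in(0,1)$ be arbitrary if $q=1$. There is $B\in\mathbb N$ such that the events $\mathcal G_m\triangleq\{T_i\le Bi\text{ for }1\le i\le m\}$ satisfy*

$$\mathbf{Pr}\{\mathcal G_m\}\ge\frac{z^m}{2\bar r_z},\qquad\forall m\in\mathbb N_0.$$

*Proof.* By Lemma 2(a), $\mu(z)\ge1$, and there is $w\in(z,1]$ with $\mu(w)<\mu(z)$. Choose $B$ so large that

$$\beta\triangleq\frac wz\Big(\frac{\mu(w)}{\mu(z)}\Big)^B\qquad\text{satisfies}\qquad\bar r_z\bar r_w\sum_{i\ge1}\beta^i\le\frac12.$$

Fix $m$, and let $\widetilde{\mathbf{Pr}}$ be the probability measure with density $X_z(Bm)$. On the event $\{D(Bi)<i\}$ we have $z^{-D(Bi)}\le(w/z)^iw^{-D(Bi)}$. For $1\le i\le m$, the martingale property, (14) and (15) therefore give

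$$\widetilde{\mathbf{Pr}}\{D(Bi)<i\}\le\bar r_z\,\mu(z)^{-Bi}(w/z)^i\,\mathbf E\{w^{-D(Bi)}\}\le\bar r_z\bar r_w\beta^i.$$

The process $D$ is integer valued and rises by at most one per step. Hence $D(Bi)\ge i$ implies $T_i\le Bi$, and so $\widetilde{\mathbf{Pr}}\{\mathcal G_m\}\ge1/2$.

The event $\mathcal G_m$ is determined at the bounded stopping time $\min\{T_m,Bm\}$, which equals $T_m$ on $\mathcal G_m$. Optional stopping and $\mu(z)\ge1$ yield

$$\tfrac12\le\mathbf E\{X_z(T_m)\mathbf 1_{\mathcal G_m}\}\le\bar r_zz^{-m}\,\mathbf{Pr}\{\mathcal G_m\}.\qquad∎$$

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold and that, for some $d>1$,*

$$\ell(f(x,0))\ge d\,\ell(x)-c\qquad\text{whenever }\ell(x)\ge y_1.\tag{22}$$

*There are $y_*<\infty$ and $c_0>0$ such that every buffered algorithm with inputs in $\mathcal U$, started with $y(0)\ge y_*$, satisfies*

$$\mathbf{Pr}\{y(k)\ge k\}\ge\begin{cases}c_0k^{-\gamma},&q<1,\\c_0k^{-1},&q=1,\end{cases}\qquad\forall k\in\mathbb N.\tag{23}$$

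*In particular, if $dq\ge1$, then none of these closed loops is stochastically stable.*

*Proof.* Apply Lemma 4 with $z=q$ if $q<1$, and with $z=1/d$ if $q=1$. Put

$$S\triangleq\frac{Bd}{d-1}+1,\qquad y_*\triangleq cS+\max\{y_1,S\}.$$

Fix $k\in\mathbb N$ and let $m=\lceil\log_dk\rceil$. On $\mathcal G_m$, inequality (11) gives $O(j)\ge\min\{m,\lfloor j/B\rfloor\}$ for all $j$. Hence

$$\sum_{j=1}^kd^{-O(j)}\le\sum_{j\ge0}d^{-\lfloor j/B\rfloor}+kd^{-m}\le S.\tag{24}$$

Whenever $y(j)\ge y_1$, we have

$$d^{-O(j+1)}y(j+1)\ge d^{-O(j)}y(j)-c\,d^{-O(j+1)}.$$

This follows from (22) at an outage and from Assumption 4 at a served step. Induction on $j$, using (24), shows that on $\mathcal G_m$,

$$d^{-O(j)}y(j)\ge y(0)-c\sum_{i=1}^jd^{-O(i)}\ge\max\{y_1,S\},\qquad0\le j\le k.$$

The last bound is positive, so it ensures $y(j)\ge y_1$ at each stage of the induction.

Since $O$ is nondecreasing, (24) also gives $kd^{-O(k)}\le S$. Thus $y(k)\ge Sd^{O(k)}\ge k$ on $\mathcal G_m$. By Lemma 4,

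$$\mathbf{Pr}\{y(k)\ge k\}\ge\frac z{2\bar r_z}\,k^{-\ln(1/z)/\ln d},$$

which is (23). If $dq\ge1$, these probabilities are not summable, so (7) fails. ∎

**Remark 2.** For $q<1$, Theorem 2 shows that no buffered algorithm improves the exponent in Proposition 1 on such plants. It also shows that the sum in (20) diverges if $s\ge\gamma-1$, that is, if $d^{1+s}q\ge1$. The range of $s$ in Theorem 1 is therefore exact.

**Corollary 1.** *Suppose that Assumption 2 holds. Fix $\rho\in(0,1)$ and a profile (9) with $d>1$. The following statements are equivalent.*

*(a) For every plant satisfying Assumptions 1 and 3 with these data, and every deterministic initial state, some buffered algorithm with $\mathcal U(x)=\mathbb R^p$ gives stochastic stability.*

*(b) $\mu(1/d)<1$.*

*Proof.* Statement (b) means $dq<1$, and so implies (a) by Theorem 1. If (b) fails, apply Theorem 2 to the plant (10), with $y_1=0$ and $c=1$. ∎

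### B. Necessary Buffer Length

We next show that the length in (19) cannot be reduced by more than a constant.

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold and that $q<1$. Let $h$ be a growth profile of degree $d\ge1$ such that*

$$\ell(f(x,0))\ge\ell(x)+h(\ell(x))\qquad\text{whenever }\ell(x)\ge y_1.\tag{25}$$

*There is a constant $C_-\ge0$, depending only on $c$, $d$ and the processor model, with the following property. If a buffered algorithm with inputs in $\mathcal U$ obeys*

$$\lambda(k)\le\log_{1/q}h(y(k))-C_-\qquad\text{whenever }y(k)\ge y_1,\tag{26}$$

*then the closed loop fails to be stochastically stable for every sufficiently large deterministic $x(0)$.*

*Proof.* We construct a process that has nonnegative drift as long as $y(k)\ge y_1$.

Fix $z\in(q,1)$, and put

$$\zeta(k)\triangleq\frac{\ln r_z(k)}{\ln z},\qquad\nu\triangleq\frac{\ln\mu(z)}{\ln z}>0.$$

The process $\zeta$ is bounded and nonpositive. Applying Jensen's inequality to (13) and dividing by $\ln z<0$ gives

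$$\mathbf E\{N(k)-1+\zeta(k+1)\mid\mathcal F(k)\}\ge\zeta(k)+\nu.\tag{27}$$

Let $K=q/\bar r$ and $b=dc/\nu$. Choose $C_-\ge0$ with $K(1-q)q^{\Lambda-C_-}\ge b$, and define

$$Y(k)\triangleq y(k)+Kh(y(k))\,q^{\lambda(k)}r(k)+b\big(\lambda(k)+\zeta(k)\big).$$

Consider a step with $y=y(k)\ge y_1$. Write $n_k=\lambda(k)+N(k)$ and

$$\Gamma(j)\triangleq Kh(y)\,q^j\,r(k+1)+bj.$$

For integers $j\le n_k-1$, condition (26) gives

$$\Gamma(j)-\Gamma(j+1)\ge K(1-q)h(y)q^{\lambda(k)+\Lambda}-b\ge K(1-q)q^{\Lambda-C_-}-b\ge0.$$

Thus $\Gamma$ is nonincreasing on the integers up to $n_k$. We claim that

$$Y(k+1)\ge y-dc+\Gamma(n_k-1)+b\zeta(k+1).\tag{28}$$

At a served step, $y(k+1)\ge y-c$, so $h(y(k+1))\ge h(y)-(d-1)c$. Since $K\bar r\le1$,

$$Y(k+1)\ge y-c-(d-1)c+\Gamma(\lambda(k+1))+b\zeta(k+1).$$

By (6), $\lambda(k+1)\le n_k-1$, and (28) follows.

At an outage, $y(k+1)\ge y+h(y)$ and $\lambda(k+1)\le n_k$. Hence

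$$Y(k+1)\ge y+h(y)+\Gamma(n_k)+b\zeta(k+1).$$

Since $n_k\ge0$, we have $\Gamma(n_k)\ge\Gamma(n_k-1)-K\bar rq^{-1}h(y)=\Gamma(n_k-1)-h(y)$. This again gives (28).

By (13) and (27), the conditional expectation of the right-hand side of (28), given $\mathcal F(k)$, is at least $Y(k)-dc+b\nu=Y(k)$.

Now let $y(0)\ge y_1$ and $T\triangleq\inf\{k:y(k)<y_1\}$. Suppose that $\mathbf E\{T\}<\infty$. Up to time $T$, the level falls by at most $c$ per step. Therefore

$$y_1-c\le y(k)\le y_1+cT,\qquad\lambda(k)\le\Lambda T,\qquad0\le k\le T.$$

Since $h$ is Lipschitz, $|Y(\min\{k,T\})|$ is bounded by a constant times $1+T$. The stopped process is thus a submartingale dominated by an integrable variable, and so $Y(0)\le\mathbf E\{Y(T)\}$.

On the other hand, $y_1\le y(T-1)\le y_1+c$. Using (26) at time $T-1$ and (6), we obtain

$$Y(T)\le y_1+h(y_1)+b\big(\log_{1/q}h(y_1+c)+\Lambda\big).$$

This bound does not depend on $x(0)$, whereas $Y(0)\ge y(0)+b\zeta(0)$ with $\zeta$ bounded. For large $y(0)$ this is a contradiction. Hence

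$$\sum_{k\ge0}\mathbf{Pr}\{y(k)\ge y_1\}\ge\mathbf E\{T\}=\infty,$$

and (7) fails. ∎

The plant (10) satisfies (8) and (25) with the same $h$. For every profile of degree $d<1/q$, Theorems 1 and 3 therefore determine the worst-case buffer length at level $y$ as $\log_{1/q}h(y)+O(1)$. The error term does not depend on the profile.

**Corollary 2.** *Suppose that Assumptions 1, 2 and 4 hold and that $V(f(x,0))/V(x)\to\infty$ as $|x|\to\infty$. Then every buffered algorithm with inputs in $\mathcal U$ and a fixed bound $\lambda(k)\le\Lambda_0$ fails to give stochastic stability from all sufficiently large deterministic initial states.*

*Proof.* Inequality (6) remains true if $N(k)$ is replaced by $JN(k)$, with $J\in\mathbb N$. Choosing $J\bar N>1$, we may assume that $q<1$. Take $C_-$ from Theorem 3 with $d=1$, and use the constant profile $h\equiv q^{-(\Lambda_0+C_-)}$. Then (26) holds. Condition (25) holds after increasing $y_1$, which does not change $C_-$. ∎

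With $\mathcal U(x)=\{\kappa(x)\}$, the corollary applies to the baseline algorithm and to A$_1$ and A$_2$. For such a plant and policy the conclusions of [1, Thms. 1–3] do not hold, so no other choice of Lyapunov function can satisfy their hypotheses.

## VII. Markovian Processor State Model

We now allow correlated availability, using the processor state model of [1, Sec. VII].

**Assumption 5.** There is an adapted process $g(k)\in\{1,\dots,G\}$ such that

$$\mathbf{Pr}\{N(k)=l,\ g(k+1)=j\mid\mathcal F(k)\}=p_{l|g(k)}\,Q_{g(k)j},$$

where $Q$ is an irreducible stochastic matrix. The matrix $\bar Q\triangleq\operatorname{diag}(p_{0|1},\dots,p_{0|G})\,Q$ has positive spectral radius, and $p_{0|i}<1$ for some $i$.

The condition on $\bar Q$ says that idle periods of every length are possible. It takes the place of $p_0>0$. For $z>0$, let

$$P(z)\triangleq\operatorname{diag}\Big(\sum_lp_{l|1}z^{l-1},\dots,\sum_lp_{l|G}z^{l-1}\Big)\,Q.$$

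Redefine $\mu(z)$ as the spectral radius of $P(z)$, and define $q$ from $\mu$ as in (12). Let $\bar N\triangleq\sum_{i,l}\pi_i\,l\,p_{l|i}$, where $\pi$ is the stationary distribution of $Q$.

**Lemma 5.** *With these definitions, the conclusions of Lemma 2 hold under Assumption 5.*

*Proof.* The matrix $P(z)$ is nonnegative and irreducible. By the Perron–Frobenius theorem, $\mu(z)$ is a simple eigenvalue with a positive right eigenvector $v_z$. Scale $v_z$ so that its smallest entry is one. Then $r_z(k)=v_z(g(k))$ satisfies (13), which proves (b).

Since the eigenvalue is simple, $\mu$ is real analytic on $(0,\infty)$. We have $\mu(1)=1$ and $\mu'(1)=\pi^TP'(1)\mathbf 1=\bar N-1$, where $\mathbf 1$ is the vector of ones. The entrywise bound $P(z)\ge\bar Q/z$ shows that $\mu(z)\to\infty$ as $z\downarrow0$. Hence $q>0$, $\mu(q)=1$, and $\mu>1$ on $(0,q)$.

Kingman's theorem [11] states that the spectral radius of a nonnegative matrix is log-convex in a parameter if each entry is log-convex or identically zero. Thus $t\mapsto\ln\mu(e^t)$ is convex.

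If $q<1$, this function vanishes at $\ln q$ and at $0$. It cannot vanish on the whole interval between them, because it is analytic and unbounded. Convexity then gives $\mu<1$ on $(q,1)$ and $\mu'(1)>0$. Conversely, $\mu'(1)>0$ implies $q<1$. This proves (a). ∎

**Theorem 4.** *Theorems 1–3, Proposition 1 and Corollaries 1 and 2 remain valid when Assumption 2 is replaced by Assumption 5, for any distribution of $g(0)$. In particular, for $d>1$, the exact worst-case condition of Corollary 1 is that $P(1/d)$ has spectral radius less than one.*

*Proof.* Those proofs, and the proof of Lemma 4, use the processor model only through Lemma 2 and the bounds $0\le N(k)\le\Lambda$. Corollary 2 also uses $\bar N>0$ and the fact that $JN(k)$ is again a model of the same type. By Lemma 5, all of these properties hold under Assumption 5. ∎

## VIII. Numerical Example

Consider the disturbance-free version of the cubic plant in [1, Sec. VIII], with the policy used there:

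$$x(k+1)=x(k)+0.01\big(x(k)^3+u(k)\big),\qquad\kappa(x)=-x^3-x.$$

Take $V(x)=|x|$, $\rho=0.99$ and $\mathcal U(x)=\{\kappa(x)\}$. A served step lowers the level by exactly one, and $|f(x,0)|=|x|(1+0.01x^2)$. Consequently:

- Assumption 3 holds with $d=3$ and $h(y)=1+2y^+$, because $1.01<1/0.99$.
- Assumption 4 and (22) hold with $c=y_1=459$, because $\ln100/\ln(1/0.99)<459$.
- Condition (25) holds for this $y_1$ with the profile $\max\{1,y\}$.

In the processor model of [1, Sec. VIII], the available execution time is uniform on $[0,1]$ and one iteration takes time $\tau\in(0,1)$. The quantity $\mu(1/3)=\mathbf E\{3^{1-N}\}$ is nondecreasing in $\tau$. For $1/5\le\tau\le1/4$, we have $p_0=\dots=p_3=\tau$ and $p_4=1-4\tau$, so

$$\mu(1/3)=\frac{1+116\tau}{27}.$$

Hence some buffered implementation of this policy is stochastically stable from every initial state if and only if

$$\tau<\frac{13}{58}\approx0.224.$$

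By Corollary 2, Algorithms A$_1$ and A$_2$ achieve this for no value of $\tau$. This is a statement about large initial states, and it does not conflict with the finite simulations in [1].

For $13/58\le\tau<1/3$, we still have $\bar N=\sum_{l\ge1}(1-l\tau)^+>1$. In this range, A$_3$ with an unlimited buffer converges almost surely, although it is not stochastically stable from large initial states.

At $\tau=1/5$, the root $q$ solves $q^3+2q^2+3q=1$. This gives $q\approx0.276$ and $\gamma\approx1.17$. The required buffer then grows by one input each time $\ln|x|$ is multiplied by about $3.6$.

## IX. Conclusions

We extended the stability theory of sequence-based anytime control from linear to polynomial open-loop growth. For disturbance-free plants of degree $d>1$, the condition $dq<1$ is sufficient for stochastic stabilization and, in the worst case over plants, necessary for all buffered algorithms. The worst-case buffer length is determined up to an additive constant and grows doubly logarithmically with the Lyapunov function.

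Two restrictions remain. First, Algorithm A$_3$ reads the plant state only when its buffer is empty, and we make no claim about robustness to disturbances or model errors. Second, the converse results assume that the input is zero during an outage. Future work could examine the cost of refreshing the stored sequence from new measurements, and the effect of other fallback inputs.
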